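\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}} \def\g{{\bf g}}
\def\h{{\bf h}} \def\e{{\bf e}} \def\p{{\bf p}} \def\s{{\bf s}}
\def\ba{{\bf a}} \def\bb{{\bf b}} \def\bc{{\bf c}} \def\bd{{\bf d}}
\def\br{{\bf r}} \def\bu{{\bf u}} \def\bv{{\bf v}} \def\bz{{\bf 0}}
\def\B{{\bf B}} \def\I{{\bf I}} \def\M{{\bf M}} \def\BO{{\bf O}}
\def\BP{{\bf P}} \def\Q{{\bf Q}} \def\U{{\bf U}} \def\W{{\bf W}}
\def\bG{{\bf \Gamma}} \def\BE{{\mathbb E}} \def\BR{{\mathbb R}}
\def\fO{{\mathcal O}} \def\ftO{\widetilde{\mathcal O}}
\def\fF{{\mathcal F}} \def\fX{{\mathcal X}}
\def\hk{{\hat\kappa}} \def\km{\kappa_{\max}}
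\def\prox{{\rm prox}} \def\diag{{\rm diag}}

\title{The Optimal Rate of Stochastic Proximal Point Algorithms\\ for Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study saddle points of an average of $n$ smooth, strongly convex-concave functions, each accessed through its proximal operator.
Luo et al.\ (2019) proved a linear rate for Point SAGA, with a complexity that is linear in the largest condition number.
We show that a single-loop method reduces the error by a constant factor every
$\fO\big(n+\sqrt n(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})\big)$ proximal steps,
where $\kappa_x$, $\kappa_y$ and $\kappa_{xy}$ are the condition numbers of the two variables and of their coupling.
The coupling may be nonlinear, in which case no gradient method has this guarantee.
We also prove that the contraction factor of the method is exactly optimal under independent uniform sampling, for every $n\geq2$ and all values of the constants.
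Under the assumptions of Luo et al., the optimal factor is theirs with $n$ replaced by $n-1$.
On ill-conditioned problems, an arbitrary adaptive choice of the components can gain at most a factor $2+o(1)$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper is about the finite-sum saddle point problem
\begin{align}
 \min_{\x\in\BR^{d_x}}\max_{\y\in\BR^{d_y}} f(\x,\y)=\frac1n\sum_{i=1}^n f_i(\x,\y),\qquad n\geq2, \label{prob:main}
\end{align}
with smooth components that are strongly convex in $\x$ and strongly concave in $\y$.
The task is to approximate the unique saddle point $\z^*=(\x^*,\y^*)$ with few calls to the components.
Policy evaluation is a typical application~\cite{du}, and there the proximal operator of a component costs about as much as its gradient~\cite{luo19}.

Variance reduction was brought to \eqref{prob:main} by Palaniappan and Bach~\cite{pb}.
Luo, Chen, Li, Xie and Zhang~\cite{luo19} then adapted Defazio's Point SAGA~\cite{defazio16}.
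For components with condition number $\kappa$, their main theorem gives the contraction factor
\begin{align}
 \frac{\theta_0}{\theta_0+1},\qquad \theta_0=\frac{n-1+\sqrt{(n-1)^2+4n\kappa^2}}{2}, \label{eq:old}
\end{align}
and hence the complexity $\fO((n+\sqrt n\kappa)\log(1/\epsilon))$.
The same order was later reached with gradients alone~\cite{am}.

A single number $\kappa$ does not distinguish the curvature in $\x$ and $\y$, measured by $\kappa_x$ and $\kappa_y$, from the strength of the coupling, measured by $\kappa_{xy}$.
Later work has made this distinction.
Catalyst schemes exploit an imbalance between the two variables~\cite{tominin,luo21}.
Jin, Sidford and Tian~\cite{jst} obtain a square-root dependence on the curvature of terms that involve only $\x$ or only $\y$, but the curvature of the coupling term enters their bound linearly.
For gradient methods some loss is unavoidable.
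Podlipnova et al.~\cite{podlipnova} recently proved that, with nonlinear coupling, they cannot attain the order
$\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}$ of the lower bound in~\cite{zhz}, even for one function.

We show that proximal steps avoid this loss, and we determine their best possible rate.
We define an explicit effective condition number $\hk$ of order $\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}$, and prove the contraction factor
\begin{align}
 \alpha=\frac{\theta}{\theta+1},\qquad \theta=\frac{n-2+\sqrt{(n-2)^2+4(n-1)\hk^2}}{2}, \label{eq:new}
\end{align}
with one proximal step per iteration and arbitrary coupling.
For weakly coupled, ill-conditioned problems, this improves the earlier general bounds by a polynomial factor.
We then prove that no method with independent uniform sampling has a smaller factor than $\alpha$.
In the setting of~\cite{luo19} we have $\hk=\kappa$, so \eqref{eq:new} is \eqref{eq:old} with $n-1$ in place of $n$.
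That gain is small for large $n$, and our lower bound shows that this sampling rule allows no more.

Section~\ref{sec:notations} states the assumptions and defines $\hk$.
Section~\ref{sec:methodology} describes the method and compares it with earlier ones.
The upper and lower bounds are in Section~\ref{sec:convergence}, two extensions are in Section~\ref{sec:extensions}, and open questions are in Section~\ref{sec:conclusion}.
The appendix contains the proofs.

\section{Notation and Preliminaries}\label{sec:notations}

Write $\z=(\x,\y)$, $\g_i(\z)=(\nabla_\x f_i(\z),-\nabla_\y f_i(\z))$ and $\g=\frac1n\sum_i\g_i$, so that $\g(\z^*)=\bz$.
A \emph{block weight} is a matrix $\W=\diag(w_x\I,w_y\I)$ with $w_x,w_y>0$.
It defines the norm $\|\z\|_\W^2=w_x\|\x\|^2+w_y\|\y\|^2$.
For a block weight $\bG=\diag(\gamma_x\I,\gamma_y\I)$, let $\prox_{f_i}^{\bG}(\z)$ be the saddle point of
\begin{align*}
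 (\bu,\bv)\mapsto f_i(\bu,\bv)+\frac1{2\gamma_x}\|\bu-\x\|^2-\frac1{2\gamma_y}\|\bv-\y\|^2 .
\end{align*}
Thus $\z^+=\prox_{f_i}^{\bG}(\z)$ if and only if $\z^++\bG\g_i(\z^+)=\z$.
Using two step sizes is the same as rescaling the two variables, as in \cite[Section~5.1]{luo19}.

We work under either of two assumptions. The first is that of~\cite{luo19}.

\begin{asm}\label{asm:one}
Every $f_i$ is $\mu$-strongly convex in $\x$, is $\mu$-strongly concave in $\y$, and has an $L$-Lipschitz gradient, where $0<\mu\leq L$. We put $\kappa=L/\mu$.
\end{asm}

\begin{asm}\label{asm:block}
Every $f_i$ is differentiable, $\mu_x$-strongly convex in $\x$ and $\mu_y$-strongly concave in $\y$, and for all $\z,\z'$,
\begin{equation}\label{eq:block}
\begin{split}
 \|\nabla_\x f_i(\z)-\nabla_\x f_i(\z')\|&\leq L_x\|\x-\x'\|+L_{xy}\|\y-\y'\|,\\
 \|\nabla_\y f_i(\z)-\nabla_\y f_i(\z')\|&\leq L_{xy}\|\x-\x'\|+L_y\|\y-\y'\|.
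\end{split}
\end{equation}
Here $0<\mu_x\leq L_x$, $0<\mu_y\leq L_y$ and $L_{xy}\geq0$.
We put $\kappa_x=L_x/\mu_x$, $\kappa_y=L_y/\mu_y$, $\kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}$, $\km=\max\{\kappa_x,\kappa_y\}$ and $\M=\diag(\mu_x\I,\mu_y\I)$.
\end{asm}

Each assumption comes with an \emph{effective condition number} $\hk\geq1$ and a block weight $\W$.
Under Assumption~\ref{asm:one}, they are $\hk=\kappa$ and $\W=L\I$.
Under Assumption~\ref{asm:block}, let $\lambda$ be the largest root of
\begin{align}
 (\lambda^2-\kappa_x)(\lambda^2-\kappa_y)=4\kappa_{xy}^2\lambda^2, \label{eq:lambda}
\end{align}
and set
\begin{align}
 \hk=\frac12\Big(\lambda+\frac1\lambda\Big),\qquad
 w_x=\frac12\Big(\mu_x\lambda+\frac{L_x}\lambda\Big),\qquad
 w_y=\frac12\Big(\mu_y\lambda+\frac{L_y}\lambda\Big). \label{eq:hk}
\end{align}
At $\lambda^2=\km+4\kappa_{xy}^2$ the left side of \eqref{eq:lambda} is at most the right side.
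So the largest root exists and satisfies $\lambda^2\geq\km+4\kappa_{xy}^2$.
Equation \eqref{eq:lambda} also reads $\lambda^2+\kappa_x\kappa_y/\lambda^2=\kappa_x+\kappa_y+4\kappa_{xy}^2$.
These two facts give
\begin{align}
 \kappa_{xy}^2+\frac{\km}4\leq\hk^2\leq\kappa_{xy}^2+\frac{\kappa_x+\kappa_y+2}4,
 \qquad \frac\lambda2\M\preceq\W\preceq\lambda\M. \label{eq:size}
\end{align}

We need two classical facts. The second is the cited statement after the change of variables $\z\mapsto\W^{1/2}\z$.

\begin{lem}[monotonicity~\cite{rockafellar}]\label{lem:mono}
If a differentiable function is $\mu_x$-strongly convex in $\x$ and $\mu_y$-strongly concave in $\y$, then its gradient operator $\g$ satisfies
$\langle\g(\z)-\g(\z'),\z-\z'\rangle\geq\|\z-\z'\|_\M^2$.
\end{lem}

\begin{lem}[co-coercivity~{\cite[Theorem~2.1.5]{nesterov}}]\label{lem:coco}
If $\varphi$ is continuously differentiable and
$0\leq\langle\nabla\varphi(\z)-\nabla\varphi(\z'),\z-\z'\rangle\leq\ell\|\z-\z'\|_\W^2$ for all $\z,\z'$, then
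\[
 \|\nabla\varphi(\z)-\nabla\varphi(\z')\|_{\W^{-1}}^2\leq\ell\,\langle\nabla\varphi(\z)-\nabla\varphi(\z'),\z-\z'\rangle .
\]
\end{lem}

\section{Methodology}\label{sec:methodology}

We first describe the iteration and then place it among known methods.

\subsection{Prox-Finito for saddle point problems}

Algorithm~\ref{alg:main} keeps an estimate $\h_i$ of $\g_i(\z^*)$ for each component.
The vectors $\g_i(\z^*)$ sum to zero, and so do the estimates.
After a proximal step on $f_j$, the estimate $\h_j$ becomes $\g_j(\z^{k+1})$.
The other $n-1$ estimates absorb the change in equal shares.

\begin{algorithm}[ht]
\caption{Prox-Finito with block step sizes}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\z^0$, \ $\h_i^0=\g_i(\z^0)-\g(\z^0)$ for all $i$, \ $\bG=(\hk/\theta)\W^{-1}$ with $\theta$ from \eqref{eq:new}
\FOR{$k=0,1,2,\dots$}
\STATE Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past
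\STATE $\z^{k+1}=\prox_{f_j}^{\bG}(\z^k+\bG\h_j^k)$
\STATE $\h_j^{k+1}=\h_j^k+\bG^{-1}(\z^k-\z^{k+1})$
\STATE $\h_i^{k+1}=\h_i^k-\frac1{n-1}(\h_j^{k+1}-\h_j^k)$ for $i\neq j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The last line need not be executed.
The vector $\bv_i^k=\z^k-(n-1)\bG\h_i^k$ changes only when $i=j$, so an implementation stores $\z^k$ and the $\bv_i^k$.
One iteration then costs one proximal step and $\fO(d_x+d_y)$ arithmetic operations.

\subsection{Relation to other algorithms}

The form of the iteration is due to Defazio et al.
Its proximal center equals $\frac1{n-1}\sum_{i\neq j}\bv_i^k$.
For minimization with step size $1/(\mu(n-1))$, this is the SDCA/Finito midpoint method of~\cite{saga}, called Prox-Finito in~\cite{thesis}, which was introduced as a non-accelerated method.
Our contributions are the step sizes, the analysis for saddle functions, and the proof of optimality.

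Point SAGA uses the center $\z^k+\bG\h_j^k$ too, but its $\h_j^k$ is a stored gradient minus the mean of all stored gradients.
For minimization, Zhou, So and Cheng~\cite{zhou} gave a variant with a better constant, and Condat and Richt\'arik~\cite{condat} simplified the analysis.
Sadiev, Condat and Richt\'arik~\cite{sadiev} treat monotone operators under a similarity assumption, which we do not make.

Table~\ref{table:complexity} compares the guarantees under Assumption~\ref{asm:block}.
As an example, take $\kappa_x=\kappa_y=R$ and $\kappa_{xy}=\sqrt R$ with $R\geq n$.
The best earlier entry for general coupling is $\min\{\sqrt nR,\,nR^{3/4}\}$, and ours is $\sqrt{nR}$.
On this class, every randomized gradient method needs $\Omega(R^{3/4}\log(1/\epsilon))$ calls even if all components are equal~\cite[Theorem~2.4]{podlipnova}.
Hence, when $R\gg n^2$, our rate cannot be reached with gradients alone.
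These comparisons count oracle calls, and a proximal call can cost more than a gradient call.

\begin{table}[ht]
\centering
\caption{Coefficient of $\log(1/\epsilon)$ in the number of component calls under Assumption~\ref{asm:block}.
Earlier bounds are applied after rescaling the variables, and $\ftO$ hides further logarithmic factors.}\label{table:complexity}
\vskip0.2cm
\small
\begin{tabular}{lll}
\toprule
Algorithm & Oracle & Coefficient\\
\midrule
SVRG/SAGA~\cite{pb} & gradient & $\fO\big(n+(\km+\kappa_{xy})^2\big)$\\[0.1cm]
Point SAGA~\cite{luo19} & proximal & $\fO\big(n+\sqrt n(\km+\kappa_{xy})\big)$\\[0.1cm]
Variance-reduced extragradient~\cite{am} & gradient & $\fO\big(n+\sqrt n(\km+\kappa_{xy})\big)$\\[0.1cm]
Catalyst~\cite{tominin} & gradient & $\ftO\big(n+\sqrt n(\sqrt{\kappa_x\kappa_y}+\kappa_{xy})\big)$\\[0.1cm]
Primal-dual~\cite{jst}, general coupling & gradient & $\ftO\big(n+\sqrt n(\km+\kappa_{xy})\big)$\\[0.1cm]
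Primal-dual~\cite{jst}, bilinear coupling & gradient & $\ftO\big(n+\sqrt n(\sqrt{\km}+\kappa_{xy})\big)$\\[0.1cm]
Optimal batch method~\cite{podlipnova} & gradient & $\fO\big(n(\sqrt{\km}+\kappa_{xy}+(\kappa_{xy}^2\kappa_x\kappa_y)^{1/4})\big)$\\
\midrule
Algorithm~\ref{alg:main}, general coupling & proximal & $\theta+1=\fO\big(n+\sqrt n(\sqrt{\km}+\kappa_{xy})\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{sec:convergence}

The analysis uses a single property of the components.
It takes the place of the strengthened firm non-expansiveness in \cite[Theorem~1]{luo19}.

\begin{thm}[weighted co-coercivity]\label{thm:coco}
Under Assumption~\ref{asm:one} or~\ref{asm:block}, for every $i$ and all $\z,\z'$,
\begin{align}
 2\hk\,\langle\g_i(\z)-\g_i(\z'),\z-\z'\rangle\geq\|\z-\z'\|_\W^2+\|\g_i(\z)-\g_i(\z')\|_{\W^{-1}}^2. \label{eq:coco}
\end{align}
\end{thm}

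The proof adds a quadratic to $f_i$ that makes it jointly convex, and then applies Lemma~\ref{lem:coco}.
Inequality \eqref{eq:coco} says that the gradient descent-ascent map $\z\mapsto\z-(\hk\W)^{-1}\g_i(\z)$ contracts squared $\W$-distances by $1-\hk^{-2}$.
In that form it has close predecessors.
Zamani, Abbaszadehpeivasti and de Klerk~\cite{zamani} found the sharp factor when the two variables share their constants.
Lee, Cho and Yun~\cite{lee} found the order $\kappa_x+\kappa_y+\kappa_{xy}^2$ in general.
An exact rate requires the precise constants \eqref{eq:hk}.

Our main upper bound uses a Lyapunov function of the type introduced in~\cite{defazio16,luo19}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:one} or~\ref{asm:block} hold, let $\alpha$ be given by \eqref{eq:new}, and put
\[
 T^k=\|\z^k-\z^*\|_\W^2+\frac1n\sum_{i=1}^n\|\h_i^k-\g_i(\z^*)\|_{\W^{-1}}^2 .
\]
From any state with $\sum_i\h_i^k=\bz$, one iteration of Algorithm~\ref{alg:main} gives $\sum_i\h_i^{k+1}=\bz$ and
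\[
 \BE[T^{k+1}]\leq\alpha T^k .
\]
\end{thm}

\begin{cor}\label{cor:main}
Algorithm~\ref{alg:main} satisfies
\[
 \BE\|\z^k-\z^*\|_\W^2\leq C_0\,\alpha^k\|\z^0-\z^*\|_\W^2,
\]
where $C_0=2$ under Assumption~\ref{asm:one} and $C_0=\hk^2$ under Assumption~\ref{asm:block}.
\end{cor}

Since $\theta+1\leq n+\sqrt n\,\hk$, the relative squared error is at most $\epsilon$ in expectation after
\[
 \Big\lceil(\theta+1)\log\frac{C_0}\epsilon\Big\rceil=\fO\Big(\big(n+\sqrt n\,\hk\big)\log\frac{C_0}{\epsilon}\Big)
\]
iterations. By \eqref{eq:size}, passing to the norm $\|\cdot\|_\M$ at most doubles $C_0$.

We now show that $\alpha$ cannot be improved.
A query $(j,\z,\bG)$ returns $f_j(\z)$, $\nabla f_j(\z)$ and $\prox_{f_j}^{\bG}(\z)$.
An \emph{$(m,k)$-method} is a measurable randomized procedure, defined in every dimension, that makes $m+k$ queries and outputs a point $\hat\z$.
It chooses the first $m$ indices freely and adaptively.
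Each of the last $k$ indices is drawn uniformly, independently of the past, and is shown to the method before it chooses $\z$ and $\bG$.
The method knows $\z^0$ and all constants. Its memory, computation and query points are unrestricted.

\begin{thm}[lower bound]\label{thm:lower}
Fix $n\geq2$ and the constants of Assumption~\ref{asm:one} or~\ref{asm:block}, with $\hk>1$.
Let $q=1-\frac n{\theta+1}\in(0,1)$.
For every $(m,k)$-method there is a finite-dimensional problem with quadratic components that satisfies this assumption, has $\z^*\neq\z^0$, and gives
\[
 \BE\|\hat\z-\z^*\|_\W^2\geq q^{\,2+2m/n}\,\alpha^k\,\|\z^0-\z^*\|_\W^2 .
\]
\end{thm}

The condition $\hk>1$ excludes only the case in which all components have the same known Hessian, where one pass solves the problem.
Algorithm~\ref{alg:main} with $k$ iterations is an $(n,k)$-method, so the two bounds meet.

\begin{cor}[exact rate]\label{cor:exact}
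Let the setting be that of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] Let $\mathcal E_k$ be the infimum, over $(n,k)$-methods, of the worst-case value of
$\BE\|\hat\z-\z^*\|_\W^2/\|\z^0-\z^*\|_\W^2$. Then
\[
 q^4\alpha^k\leq\mathcal E_k\leq C_0\alpha^k\quad\text{for all }k,
 \qquad\text{and so}\qquad \lim_{k\to\infty}\mathcal E_k^{1/k}=\alpha .
\]
\item[(b)] If a method with $m$ freely chosen queries makes this ratio at most $\epsilon\in(0,1)$ on every problem, then
\[
 m\geq\frac{\theta+1-n}2\log\frac1\epsilon-n .
\]
\end{enumerate}
\end{cor}

As $\hk/\sqrt n\to\infty$, the coefficient in (b) is $\frac12-o(1)$ times that of Algorithm~\ref{alg:main}.

The closest lower bounds give orders of magnitude for linear-span methods.
They are $\Omega((n+\kappa)\log(1/\epsilon))$ for individually smooth components~\cite{xie}, and bounds with the factor $\sqrt n$ for the larger class of average-smooth sums~\cite{han}.
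From these works and~\cite{ws} we take the idea of dividing the links of a chain among the components, so that one proximal step crosses one link.
We replace the chain by an $n$-regular tree and put on each edge a quadratic for which \eqref{eq:coco} is tight.
Random rotations remove the span restriction, as in~\cite{ws,podlipnova}.
The dimension of our instances is at least exponential in the number of queries.

\section{Extensions}\label{sec:extensions}

We first change the sampling rule and then weaken the assumption on the components.

\subsection{Avoiding repeated indices}

A second consecutive step on the same component leaves the state unchanged.
Skipping such steps improves the rate.

\begin{thm}\label{thm:norepeat}
Let Assumption~\ref{asm:one} or~\ref{asm:block} hold.
For $k\geq1$, draw $j$ uniformly from the $n-1$ indices other than the previous one.
Then, conditionally on the past,
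\[
 \BE[T^{k+1}]\leq\Big(1-\frac n{(n-1)(\theta+1)}\Big)T^k .
\]
\end{thm}

For $n=2$ the indices alternate, and the method is Peaceman--Rachford splitting~\cite{lm} with block step sizes.
The factor above is then $q=\frac{\hk-1}{\hk+1}$, and Theorem~\ref{thm:lower} with $k=0$ gives the lower bound $q^{m+2}$.
So for two components this rate is exactly optimal among \emph{all} randomized methods.
For minimization it reduces to the Peaceman--Rachford rate of Giselsson and Boyd~\cite{gb}.

\subsection{Convex-concave components}

Suppose now that each $f_i$ is only convex-concave and satisfies \eqref{eq:block}, while the average $f$ is $\mu_x$-strongly convex and $\mu_y$-strongly concave.
As in~\cite{pb}, we add an outer proximal point loop.
Compute $\lambda,\hk,\W,\theta$ from the constants $(\mu_x,\mu_y,L_x+\mu_x,L_y+\mu_y,L_{xy})$.
Initialize Algorithm~\ref{alg:main} once, and run it in stages of $\lceil8(\theta+1)\rceil$ iterations.
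If stage $r=0,1,\dots$ starts at $\tilde\z^r=(\tilde\x^r,\tilde\y^r)$, it uses the components
\[
 f_i(\x,\y)+\frac{\mu_x}2\|\x-\tilde\x^r\|^2-\frac{\mu_y}2\|\y-\tilde\y^r\|^2 .
\]
A proximal step on such a function is one proximal step on $f_i$, with another center and other step sizes.
The vectors $\h_i$ are carried from stage to stage, which is why the stage length needs no logarithmic factor.

\begin{thm}\label{thm:average}
In this setting,
$\BE\|\tilde\z^r-\z^*\|_\M^2\leq(1+\hk/4)^2\,(0.9)^{2r}\,\|\z^0-\z^*\|_\M^2$ for all $r$.
\end{thm}

The complexity therefore remains $\fO\big((n+\sqrt n(\sqrt{\km}+\kappa_{xy}))\log(2\hk/\epsilon)\big)$.

\section{Conclusion and Future Works}\label{sec:conclusion}

Under independent uniform sampling, the optimal linear rate for problem \eqref{prob:main} with proximal oracles is given by \eqref{eq:new}.
The five constants of Assumption~\ref{asm:block} enter only through $\hk$.
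The hard instances are quadratic, so nonlinear coupling does not slow down the best proximal method, although it does slow down the best gradient method.

For $n\geq3$ and freely chosen indices we have not found the exact rate.
A factor of about two remains when $\hk\gg\sqrt n$, and our bounds do not match in order when $\hk\ll\sqrt n$.
Sampling without replacement is a natural candidate for a faster method.
The effect of inexact proximal steps and the practical performance of Algorithm~\ref{alg:main} also remain to be studied.

\begin{thebibliography}{99}\small
\bibitem{du} S.~S. Du, J.~Chen, L.~Li, L.~Xiao and D.~Zhou. Stochastic variance reduction methods for policy evaluation. \emph{ICML}, 2017.
\bibitem{luo19} L.~Luo, C.~Chen, Y.~Li, G.~Xie and Z.~Zhang. A stochastic proximal point algorithm for saddle-point problems. arXiv:1909.06946, 2019.
\bibitem{pb} B.~Palaniappan and F.~Bach. Stochastic variance reduction methods for saddle-point problems. \emph{NeurIPS}, 2016.
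\bibitem{defazio16} A.~Defazio. A simple practical accelerated method for finite sums. \emph{NeurIPS}, 2016.
\bibitem{am} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. \emph{COLT}, 2022.
\bibitem{tominin} V.~Tominin, Y.~Tominin, E.~Borodich, D.~Kovalev, A.~Gasnikov and P.~Dvurechensky. On accelerated methods for saddle-point problems with composite structure. Preprint, 2021.
\bibitem{luo21} L.~Luo, G.~Xie, T.~Zhang and Z.~Zhang. Near optimal stochastic algorithms for finite-sum unbalanced convex-concave minimax optimization. arXiv:2106.01761, 2021.
\bibitem{jst} Y.~Jin, A.~Sidford and K.~Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. \emph{COLT}, 2022.
\bibitem{podlipnova} I.~Podlipnova, I.~Dorofeev, Y.~Dorn, N.~T. Nguyen, I.~Fomin and A.~Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.
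\bibitem{zhz} J.~Zhang, M.~Hong and S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Mathematical Programming}, 2022.
\bibitem{rockafellar} R.~T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. \emph{Proceedings of Symposia in Pure Mathematics}, 18, 1970.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{saga} A.~Defazio, F.~Bach and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
\bibitem{thesis} A.~Defazio. \emph{New Optimisation Methods for Machine Learning}. PhD thesis, Australian National University, 2014.
\bibitem{zhou} K.~Zhou, A.~M.-C. So and J.~Cheng. Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. \emph{NeurIPS}, 2020.
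\bibitem{condat} L.~Condat and P.~Richt\'arik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.
\bibitem{sadiev} A.~Sadiev, L.~Condat and P.~Richt\'arik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255, 2024.
\bibitem{zamani} M.~Zamani, H.~Abbaszadehpeivasti and E.~de Klerk. Convergence rate analysis of the gradient descent-ascent method for convex-concave saddle-point problems. \emph{Optimization Methods and Software}, 2024.
\bibitem{lee} J.~Lee, H.~Cho and C.~Yun. Fundamental benefit of alternating updates in minimax optimization. \emph{ICML}, 2024.
\bibitem{xie} G.~Xie, L.~Luo, Y.~Lian and Z.~Zhang. Lower complexity bounds for finite-sum convex-concave minimax optimization problems. \emph{ICML}, 2020.
\bibitem{han} Y.~Han, G.~Xie and Z.~Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. \emph{JMLR}, 2024.
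\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{lm} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM Journal on Numerical Analysis}, 1979.
\bibitem{gb} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Transactions on Automatic Control}, 2017.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:coco}}
\begin{proof}
Write $\z-\z'=\bd=(\bd_x,\bd_y)$ and $\g_i(\z)-\g_i(\z')=(\bu_x,\bu_y)$.
Under Assumption~\ref{asm:one}, the right side of \eqref{eq:coco} is at most $2L\|\bd\|^2$.
By Lemma~\ref{lem:mono}, the left side is at least $2\kappa\mu\|\bd\|^2=2L\|\bd\|^2$.

Under Assumption~\ref{asm:block}, put $r_x=\frac12(\mu_x\lambda-L_x/\lambda)$ and $r_y=\frac12(\mu_y\lambda-L_y/\lambda)$.
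Both are nonnegative because $\lambda^2\geq\km$, and \eqref{eq:lambda} says that $r_xr_y=L_{xy}^2$.
Moreover,
\[
 \mu_x=\frac{w_x+r_x}\lambda,\quad L_x=\lambda(w_x-r_x),\quad
 \mu_y=\frac{w_y+r_y}\lambda,\quad L_y=\lambda(w_y-r_y).
\]
Let $s=\|\bd_x\|$ and $t=\|\bd_y\|$. Changing one variable at a time in each partial gradient gives
\[
 \mu_xs^2-2L_{xy}st-L_yt^2\leq\langle\nabla f_i(\z)-\nabla f_i(\z'),\bd\rangle\leq L_xs^2+2L_{xy}st-\mu_yt^2 .
\]
Define $\varphi(\z)=f_i(\z)-\frac{w_x}{2\lambda}\|\x\|^2+\frac{\lambda w_y}2\|\y\|^2$ and $\ell=\lambda-1/\lambda$, and let $\bv=\nabla\varphi(\z)-\nabla\varphi(\z')$. Then
\[
 \frac{r_x}\lambda s^2-2L_{xy}st+\lambda r_yt^2
 \leq\langle\bv,\bd\rangle
 \leq\ell\|\bd\|_\W^2-\Big(\lambda r_xs^2-2L_{xy}st+\frac{r_y}\lambda t^2\Big).
\]
Since $r_xr_y=L_{xy}^2$, the left side and the expression in parentheses are perfect squares.
So Lemma~\ref{lem:coco} applies and gives $\langle\bv,\ell\bd-\W^{-1}\bv\rangle\geq0$.
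Substituting $\bv=(\bu_x-\frac{w_x}\lambda\bd_x,\ \lambda w_y\bd_y-\bu_y)$, we obtain
\[
 \frac1{w_x}\Big\langle\bu_x-\frac{w_x}\lambda\bd_x,\ \lambda w_x\bd_x-\bu_x\Big\rangle
 +\frac1{w_y}\Big\langle\lambda w_y\bd_y-\bu_y,\ \bu_y-\frac{w_y}\lambda\bd_y\Big\rangle\geq0 .
\]
The first term equals $2\hk\langle\bu_x,\bd_x\rangle-w_x\|\bd_x\|^2-\|\bu_x\|^2/w_x$.
The second is the same expression with $y$ in place of $x$.
This proves \eqref{eq:coco}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\begin{proof}
The last line of the iteration preserves $\sum_i\h_i$.
In this proof, norms and inner products are those of $\W$. Put
\[
 \eta=\frac\hk\theta,\qquad \bd=\z^k-\z^*,\qquad \bu_i=\W^{-1}\big(\h_i^k-\g_i(\z^*)\big),\qquad V=\frac1n\sum_{i=1}^n\|\bu_i\|^2,
\]
and mark the same quantities at time $k+1$ by a plus sign.
Then $T^k=\|\bd\|^2+V$ and $\sum_i\bu_i=\sum_i\bu_i^+=\bz$.
By \eqref{eq:new},
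\begin{align}
 \theta^2-(n-2)\theta=(n-1)\hk^2. \label{eq:theta}
\end{align}
Dividing by $\theta^2$ and using $1+1/\theta=1/\alpha$ gives
\begin{align}
 \eta^2+\frac1\theta=\frac1{(n-1)\alpha}. \label{eq:eta}
\end{align}

The update of $\h_j$ reads $\bd^++\eta\bu_j^+=\bd+\eta\bu_j$, and the proximal equation shows that $\h_j^{k+1}=\g_j(\z^{k+1})$.
Theorem~\ref{thm:coco} at the points $\z^{k+1},\z^*$ gives
$2\eta\langle\bu_j^+,\bd^+\rangle\geq\frac1\theta(\|\bd^+\|^2+\|\bu_j^+\|^2)$.
With \eqref{eq:eta}, we get
\begin{align}
 \|\bd+\eta\bu_j\|^2=\|\bd^++\eta\bu_j^+\|^2
 \geq\frac1\alpha\Big(\|\bd^+\|^2+\frac{\|\bu_j^+\|^2}{n-1}\Big). \label{eq:step}
\end{align}

For $i\neq j$, the iteration does not change the vector $\bu_i+\bu_j/(n-1)$.
Since $\sum_{i\neq j}\bu_i=-\bu_j$,
\[
 \frac1n\sum_{i\neq j}\Big\|\bu_i+\frac{\bu_j}{n-1}\Big\|^2=V-\frac{\|\bu_j\|^2}{n-1},
\]
and the same identity holds at time $k+1$.
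Hence $V^+-\frac{\|\bu_j^+\|^2}{n-1}=V-\frac{\|\bu_j\|^2}{n-1}$.
Together with \eqref{eq:step}, this gives
\[
 T^{k+1}\leq\alpha\|\bd+\eta\bu_j\|^2+V-\frac{\|\bu_j\|^2}{n-1}.
\]
Now average over $j$. We have $\BE[\bu_j]=\bz$ and $\BE\|\bu_j\|^2=V$, so
\[
 \BE[T^{k+1}]\leq\alpha\|\bd\|^2+\Big(\alpha\eta^2+1-\frac1{n-1}\Big)V .
\]
By \eqref{eq:eta}, the coefficient of $V$ is $1-\alpha/\theta=\alpha$.
\end{proof}

\section{Proof of Corollary \ref{cor:main}}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show $T^0\leq C_0\|\bd\|_\W^2$ for $\bd=\z^0-\z^*$.
Let $\bv_i=\g_i(\z^0)-\g_i(\z^*)$.
Then $\h_i^0-\g_i(\z^*)$ is $\bv_i$ minus the mean of $\bv_1,\dots,\bv_n$.
Therefore, for every vector $\bc$,
\[
 T^0\leq\|\bd\|_\W^2+\frac1n\sum_{i=1}^n\|\bv_i-\bc\|_{\W^{-1}}^2 .
\]
Under Assumption~\ref{asm:one}, take $\bc=\bz$ and use $\|\bv_i\|\leq L\|\bd\|$.
Under Assumption~\ref{asm:block}, take $\bc=\hk\W\bd$.
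Expanding the square and using \eqref{eq:coco} gives $\|\bv_i-\bc\|_{\W^{-1}}^2\leq(\hk^2-1)\|\bd\|_\W^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

It is enough to treat Assumption~\ref{asm:block}.
Indeed, given $\mu$ and $L$, take $\mu_x=\mu_y=L_x=L_y=\mu$ and $L_{xy}=\sqrt{L^2-\mu^2}$.
Then \eqref{eq:lambda} gives $\lambda-1/\lambda=2\kappa_{xy}$, so $\hk=\kappa$ and $\W=L\I$.
For a quadratic component with these constants, the Jacobian of $\g_i$ is $\mu\I$ plus a skew-symmetric matrix of norm at most $L_{xy}$.
Its norm is at most $L$, so Assumption~\ref{asm:one} holds.

Translating the variables and rescaling each of the two blocks preserves the oracle model.
We may thus assume $\z^0=\bz$ and $\mu_x=\mu_y=1$.
By \eqref{eq:theta},
\begin{align}
 \hk^2-1=\frac{(\theta+1)(\theta+1-n)}{n-1}=\frac{n^2q}{(n-1)(1-q)^2},
 \qquad \alpha=1-\frac{1-q}n. \label{eq:q}
\end{align}
In particular $0<q<1$. Put $\xi=\sqrt{q/(n-1)}$ and $K=m+k$.

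\subsection{The quadratic on one edge}

\begin{lem}\label{lem:edge}
Let $\ba=(1,\xi)^\top$ and $\bb=(1,-(n-1)\xi)^\top$.
There are symmetric $2\times2$ matrices $\BP,\Q$ with $\I\preceq\BP\preceq\kappa_x\I$ and $\I\preceq\Q\preceq\kappa_y\I$,
a $2\times2$ matrix $\B$ with $\|\B\|\leq\kappa_{xy}$,
and numbers $X,Y,X',Y'$ with $w_xX^2+w_yY^2=1$, such that
\[
 X\BP\ba+Y\B^\top\ba=X'\bb,\qquad Y\Q\ba-X\B\ba=Y'\bb .
\]
\end{lem}
\begin{proof}
By \eqref{eq:lambda}, the linear system
\[
 (\lambda^2-\kappa_x)X=2\kappa_{xy}\lambda Y,\qquad(\lambda^2-\kappa_y)Y=2\kappa_{xy}\lambda X
\]
has a nonzero solution. Scale it so that $w_xX^2+w_yY^2=1$.
Let $\BP_0=\diag(1,\kappa_x)$, $\Q_0=\diag(\kappa_y,1)$, $\B_0=\kappa_{xy}\diag(-1,1)$, $\p=(\lambda,1)^\top$ and $\br=(1,\lambda)^\top$.
The two equations give
\[
 X\BP_0\p+Y\B_0\br=(\lambda X-\kappa_{xy}Y)\,\br,\qquad
 Y\Q_0\br-X\B_0\p=(\lambda Y-\kappa_{xy}X)\,\p .
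\]
The angle between $\p$ and $\br$ has cosine $2\lambda/(1+\lambda^2)=1/\hk$.
The angle between $\ba$ and $\bb$ is acute, since $\langle\ba,\bb\rangle=1-q$.
Its tangent is $n\xi/(1-q)$, which equals $\sqrt{\hk^2-1}$ by \eqref{eq:q}.
So the two angles are equal.
As $\|\p\|=\|\br\|$, there are orthogonal matrices $\BO_x,\BO_y$ and numbers $c,c'>0$ with
\[
 \BO_x\p=\BO_y\br=c\,\ba,\qquad \BO_x\br=\BO_y\p=c'\,\bb .
\]
The matrices $\BP=\BO_x\BP_0\BO_x^\top$, $\Q=\BO_y\Q_0\BO_y^\top$ and $\B=\BO_y\B_0\BO_x^\top$ have the required properties.
\end{proof}

\subsection{The hard instance}

Fix integers $D\geq1$ and $d>5K$, to be chosen at the end.
The vertices of the tree are the words $v$ over $\{1,\dots,n\}$ of length $|v|\leq D$ in which adjacent letters differ.
The root is the empty word $\emptyset$.
Any other word $v$ is joined to its parent $v^-$, obtained by deleting the last letter.
That letter is the \emph{color} of $v$ and of the edge $(v^-,v)$.
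The edges of color $j$ are pairwise disjoint, and they cover all vertices except the leaves of other colors.
For $1\leq l\leq D$ there are $n(n-1)^{l-1}$ words of length $l$, so
\begin{align}
 \sum_{|v|=l}\xi^{2l}=\frac n{n-1}q^l,\qquad
 \sum_v\xi^{2|v|}\leq Z:=\frac{n-1+q}{(n-1)(1-q)}. \label{eq:mass}
\end{align}

Each vertex carries blocks $\x_v,\y_v\in\BR^d$.
Each $v\neq\emptyset$ also carries an orthogonal $d\times d$ matrix $\U_v$.
These matrices are independent and Haar distributed.
Fix a unit vector $\e\in\BR^d$, and put $\e_\emptyset=\e$ and $\e_v=\U_v\e_{v^-}$.
For $\bu,\bv\in\BR^{2d}$, let
\[
 \psi(\bu,\bv)=\tfrac12\bu^\top(\BP\otimes\I_d)\bu+\bv^\top(\B\otimes\I_d)\bu-\tfrac12\bv^\top(\Q\otimes\I_d)\bv .
\]
The components are
\begin{align*}
 f_j(\x,\y)={}&\sum_{v\text{ of color }j}\psi\big((\x_{v^-},\U_v^\top\x_v),(\y_{v^-},\U_v^\top\y_v)\big)\\
 &+\frac12\sum_{\substack{|v|=D\\ v\text{ not of color }j}}\big(\|\x_v\|^2-\|\y_v\|^2\big)
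 -X'\langle\e,\x_\emptyset\rangle+Y'\langle\e,\y_\emptyset\rangle .
\end{align*}
Every vertex occurs in exactly one quadratic term of $f_j$.
Hence Assumption~\ref{asm:block} holds by Lemma~\ref{lem:edge}.

Define $\bar\z$ by $(\bar\x_v,\bar\y_v)=\xi^{|v|}(X\e_v,Y\e_v)$.
Then $1\leq\|\bar\z\|_\W^2\leq Z$.
By Lemma~\ref{lem:edge}, the edge $(v^-,v)$ contributes to $\sum_j\g_j(\bar\z)$ the vectors
\[
 \xi^{|v^-|}(X'\e_{v^-},Y'\e_{v^-})\ \text{ at }v^-,\qquad
 -(n-1)\xi^{|v|}(X'\e_v,Y'\e_v)\ \text{ at }v .
\]
At the root, the contributions of the $n$ edges cancel the linear terms.
At any other vertex that is not a leaf, the $n-1$ edges to the children cancel the edge to the parent.
At a leaf $v$, the block of $\g(\bar\z)$ is $\frac{n-1}n\xi^D((X-X')\e_v,(Y-Y')\e_v)$.
Lemma~\ref{lem:mono} gives $\|\z^*-\bar\z\|\leq\|\g(\bar\z)\|$, so by \eqref{eq:mass},
\begin{align}
 \|\z^*-\bar\z\|_\W\leq Cq^{D/2}, \label{eq:trunc}
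\end{align}
where $C$ does not depend on $D$, $d$ or the matrices $\U_v$.

\subsection{What the queries reveal}

We strengthen the oracle.
On a query $(j,\z,\bG)$ it returns, for every $v$ of color $j$, the five vectors
\[
 \U_v\x_{v^-},\quad\U_v\y_{v^-},\quad\U_v\e,\quad\U_v^\top\x_v,\quad\U_v^\top\y_v .
\]
These determine the original answer, because $f_j$ and its proximal problem split over the edges of color $j$ and the remaining leaves.
On the edge $(v^-,v)$, the blocks of the gradient and of the proximal point at $v^-$ are known linear combinations of
$\x_{v^-},\y_{v^-},\e,\U_v^\top\x_v,\U_v^\top\y_v$.
The blocks at $v$ are $\U_v$ times such combinations.

Let $j_1,\dots,j_K$ be the queried indices.
Let $\fF_t$ be generated by the random seed of the method, the $k$ uniformly drawn indices, and the first $t$ answers of the stronger oracle.
Let $A_{v,t}\in\fF_t$ be the event that $v$ is \emph{not} a subsequence of $(j_1,\dots,j_t)$.
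The next lemma says that, on this event, the direction $\e_v$ is still hidden.

\begin{lem}\label{lem:hidden}
Let $\delta_0=0$ and $\delta_l=5K^2\delta_{l-1}+1/(d-5K)$.
For every vertex $v$, every $t\leq K$ and every $\fF_t$-measurable $\bc\in\BR^d$ with $\|\bc\|\leq1$,
\[
 \BE\big[1_{A_{v,t}}\langle\bc,\e_v\rangle^2\big]\leq\delta_{|v|} .
\]
\end{lem}
\begin{proof}
We use induction on $|v|$. For the root, the event is empty.

Let $v$ have color $j$.
Let $\fX_t$ be the span of the vectors $\x_{v^-},\y_{v^-},\e,\U_v^\top\x_v,\U_v^\top\y_v$ over all queries to $f_j$ up to time $t$, and let $\Pi_t$ be the orthogonal projection onto it.
Then $\dim\fX_t\leq5K$.
Both $\fX_t$ and the restriction of $\U_v$ to $\fX_t$ are $\fF_t$-measurable.

Condition on $\fF_t$ and on all matrices other than $\U_v$.
This fixes $\bc$, $\e_{v^-}$ and $1_{A_{v,t}}$.
The conditional law of $\U_v$ is uniform on the orthogonal matrices with the given restriction to $\fX_t$.
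To see this, reveal the products with $\U_v$ and $\U_v^\top$ one at a time.
The vector to be multiplied is determined by what was revealed before.
Right multiplication of $\U_v$ by an orthogonal map that fixes the enlarged span pointwise changes no answer so far.
These maps preserve Haar measure and act transitively on the matrices consistent with the answers, so the law stays uniform.

It follows that $\e_v$ is the sum of the fixed vector $\U_v\Pi_t\e_{v^-}$ and a vector that is uniform on a centered sphere of radius at most one in $(\U_v\fX_t)^\perp$.
The conditional mean of $\langle\bc,\e_v\rangle^2$ is therefore at most
\[
 \|\Pi_t\e_{v^-}\|^2+\frac1{d-5K}.
\]

Suppose that $A_{v,t}$ holds. If $f_j$ has not been queried, then $\Pi_t=0$.
Otherwise let $s\leq t$ be the last time with $j_s=j$, so that $\Pi_t=\Pi_s$.
The word $v^-$ is not a subsequence of $(j_1,\dots,j_{s-1})$, since otherwise $v$ would be a subsequence of $(j_1,\dots,j_s)$.
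The word $v^-$ does not end in $j$, so $A_{v^-,s}$ holds as well. Thus
\[
 1_{A_{v,t}}\|\Pi_t\e_{v^-}\|^2\leq\sum_{s=1}^t1_{A_{v^-,s}}\|\Pi_s\e_{v^-}\|^2 .
\]
Expand $\|\Pi_s\e_{v^-}\|^2$ in an $\fF_s$-measurable orthonormal basis of $\fX_s$, padded with zeros to $5K$ vectors.
By the induction hypothesis, the right side has mean at most $5K^2\delta_{|v|-1}$.
\end{proof}

\subsection{Counting subsequences}

Let $\omega_1\omega_2\cdots$ be an infinite random word, independent of everything else.
Its first letter is uniform, and each later letter is uniform among the $n-1$ letters that differ from the previous one.
Let $N_t$ be the length of its longest prefix that is a subsequence of $(j_1,\dots,j_t)$.

\begin{lem}\label{lem:count}
We have $\BE[q^{N_K}]\geq q^{1+2m/n}\alpha^k$.
\end{lem}
\begin{proof}
We have $N_t=N_{t-1}+1$ if $j_t=\omega_{N_{t-1}+1}$, and $N_t=N_{t-1}$ otherwise.
For $t>m$, the first case has probability $1/n$ given $\omega$ and $j_1,\dots,j_{t-1}$.
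By \eqref{eq:q}, this gives $\BE[q^{N_K}]=\alpha^k\BE[q^{N_m}]$.
By Jensen's inequality, it remains to prove $\BE[N_m]\leq1+2m/n$.

Condition on $j_1,\dots,j_m$.
Put $t_0=0$, and let $t_l$ be the first time in $(t_{l-1},m]$ at which the index equals $\omega_l$, with $t_l=\infty$ if there is none.
The first $l$ with $t_l=\infty$ is $\tau=N_m+1\leq m+1$.
For $l\leq\tau$, put $J_l=\min\{t_l-t_{l-1},n\}$.
Then $\sum_{l\leq\tau}J_l\leq m+n$.

The event $\{\tau\geq l\}$ is determined by $\omega_1,\dots,\omega_{l-1}$.
Given these letters, $\omega_l$ is uniform on $n'\in\{n-1,n\}$ letters, and different letters cannot give the same finite $t_l$.
On $\{\tau\geq l\}$, the $i$-th smallest of the $n'$ possible values of $J_l$ is therefore at least $i$.
So the conditional mean of $J_l$ is at least $(n'+1)/2\geq n/2$.
Summing over $l$ gives $\frac n2\BE[\tau]\leq m+n$, which is the claim.
\end{proof}

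\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The output $\hat\z$ is $\fF_K$-measurable.
Let $\bc=\hat\x_v/\|\hat\x_v\|$, with $\bc=\bz$ if $\hat\x_v=\bz$. Then
\[
 \|\hat\x_v-\bar\x_v\|^2\geq\xi^{2|v|}X^2\big(1-\langle\bc,\e_v\rangle^2\big)1_{A_{v,K}},
\]
and the analogous bound holds for $\hat\y_v$.
Since $\delta_l$ is nondecreasing in $l$, Lemma~\ref{lem:hidden} gives
\[
 \BE\|\hat\z-\bar\z\|_\W^2\geq\sum_v\xi^{2|v|}\Pr(A_{v,K})-Z\delta_D .
\]
The prefix $\omega_1\cdots\omega_l$ is uniform on the words of length $l$.
By \eqref{eq:mass}, the sum above equals
\[
 \frac n{n-1}\sum_{l=1}^Dq^l\Pr(N_K<l)
 \geq\frac{nq}{(n-1)(1-q)}\big(\BE[q^{N_K}]-q^D\big)
 =Zq'\big(\BE[q^{N_K}]-q^D\big),
\]
where $q'=nq/(n-1+q)$ satisfies $q<q'<1$.
Put $\beta=q^{1+2m/n}\alpha^k$. Lemma~\ref{lem:count} now yields
\[
 \BE\|\hat\z-\bar\z\|_\W^2\geq Z\big(q'\beta-q^D-\delta_D\big).
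\]
For fixed $D$, we have $\delta_D\to0$ as $d\to\infty$.
Since $q'>q$, by \eqref{eq:trunc} and Minkowski's inequality we can choose first $D$ and then $d$ so large that $Cq^{D/2}<1$ and
\[
 \BE\|\hat\z-\z^*\|_\W^2\geq q\beta\big(\sqrt Z+Cq^{D/2}\big)^2 .
\]
This expectation includes the matrices $\U_v$, so the inequality holds for at least one fixed choice of them.
For every choice, $0<\|\z^*\|_\W\leq\sqrt Z+Cq^{D/2}$.
As $q\beta=q^{2+2m/n}\alpha^k$, the theorem follows.
\end{proof}

\section{Proof of Corollary \ref{cor:exact}}
\begin{proof}
Part (a) is Corollary~\ref{cor:main} together with Theorem~\ref{thm:lower} for $m=n$.
For (b), Theorem~\ref{thm:lower} with $k=0$ gives $(2+2m/n)\log(1/q)\geq\log(1/\epsilon)$.
The claim follows from $\log(1/q)\leq1/q-1=n/(\theta+1-n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:norepeat}}
\begin{proof}
Let $T_j$ be the value of the Lyapunov function after a step with index $j$ from the current state.
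Theorem~\ref{thm:main} says that $\sum_jT_j\leq n\alpha T^k$.
If $i$ is the previous index, then $\h_i^k=\g_i(\z^k)$.
So $\prox_{f_i}^{\bG}(\z^k+\bG\h_i^k)=\z^k$, and a step with index $i$ changes nothing.
Hence $T_i=T^k$ and
\[
 \frac1{n-1}\sum_{j\neq i}T_j\leq\frac{n\alpha-1}{n-1}\,T^k=\Big(1-\frac n{(n-1)(\theta+1)}\Big)T^k. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:average}}
\begin{proof}
For a center $\bv$, the regularized components have gradient operators $\g_i(\z)+\M(\z-\bv)$.
They satisfy Assumption~\ref{asm:block} with the constants used to define $\hk$ and $\W$.
Let $J(\bv)$ be the saddle point of their average, and put $\bd=J(\bv)-\z^*$. Then
\begin{align}
 \g(J(\bv))-\g(\z^*)+\M\bd=\M(\bv-\z^*). \label{eq:resolvent}
\end{align}
Taking the inner product with $\bd$ and applying Lemma~\ref{lem:mono} to $f$ gives $\|\bd\|_\M\leq\frac12\|\bv-\z^*\|_\M$.

For a state $\s=(\z,\h_1,\dots,\h_n)$, define
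\[
 \|\s\|_*^2=\frac1\lambda\Big(\|\z\|_\W^2+\frac1n\sum_{i=1}^n\|\h_i\|_{\W^{-1}}^2\Big).
\]
By \eqref{eq:size}, $\|\z\|_\M\leq\sqrt2\,\|\s\|_*$.
The target state of a stage with center $\bv$ is
\[
 \s(\bv)=\Big(J(\bv),\ \big(\g_i(J(\bv))-\g(J(\bv))\big)_{i=1}^n\Big),
\]
and the Lyapunov function of that stage is $\lambda\|\s-\s(\bv)\|_*^2$.

We next bound the distance from $\s(\bv)$ to $\s^*=\s(\z^*)$.
Put $\bu_i=\g_i(J(\bv))-\g_i(\z^*)+\M\bd$.
By \eqref{eq:resolvent}, the mean of these vectors is $\M(\bv-\z^*)$.
The last $n$ entries of $\s(\bv)-\s^*$ are the $\bu_i$ minus their mean.
Theorem~\ref{thm:coco} for the regularized components gives
\[
 \lambda\|\s(\bv)-\s^*\|_*^2
 \leq\frac1n\sum_{i=1}^n\big(\|\bd\|_\W^2+\|\bu_i\|_{\W^{-1}}^2\big)
 \leq2\hk\langle\M(\bv-\z^*),\bd\rangle
 \leq\hk\|\bv-\z^*\|_\M^2 .
\]
Since $\hk\leq\lambda$, we obtain $\|\s(\bv)-\s^*\|_*\leq\|\bv-\z^*\|_\M$.

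Let $\s^r$ be the state at the start of stage $r$, and put
$a_r=(\BE\|\tilde\z^r-\z^*\|_\M^2)^{1/2}$ and $b_r=(\BE\|\s^r-\s^*\|_*^2)^{1/2}$.
Since $\alpha^{8(\theta+1)}\leq e^{-8}$, Theorem~\ref{thm:main} and Minkowski's inequality give
\[
 \big(\BE\|\s^{r+1}-\s(\tilde\z^r)\|_*^2\big)^{1/2}\leq e^{-4}(a_r+b_r).
\]
Therefore
\[
 a_{r+1}\leq\tfrac12a_r+\sqrt2\,e^{-4}(a_r+b_r),\qquad
 b_{r+1}\leq a_r+e^{-4}(a_r+b_r).
\]
Adding a quarter of the second inequality to the first, we get
\[
 a_{r+1}+\tfrac14b_{r+1}\leq\Big(\tfrac34+(4\sqrt2+1)e^{-4}\Big)\big(a_r+\tfrac14b_r\big)\leq0.9\,\big(a_r+\tfrac14b_r\big).
\]
Finally, the initial vectors $\h_i^0$ are the same for every center.
The bound on $T^0$ in the proof of Corollary~\ref{cor:main}, applied with center $\z^*$, gives
$\lambda b_0^2\leq\hk^2\|\z^0-\z^*\|_\W^2\leq\lambda\hk^2a_0^2$.
Hence $a_r\leq(0.9)^r(1+\hk/4)\,a_0$.
\end{proof}

\end{document}
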